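\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tmix}{t_{\rm mix}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{The Optimal Prefactor in the Convergence of\\ Non-Reversible Anchored Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
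Ali, Wang, Wang and Zhu proved that non-reversible anchored Langevin dynamics, with or without reflection, converges in total variation with an exponent no smaller than that of the reversible dynamics. Their prefactor is unspecified and depends on the non-reversible drift. We replace it by a prefactor that holds for all such drifts at once, and show that it is optimal. Its logarithm is, up to dimension-free constants, a sum over dyadic scales of the probability that the reversible dynamics stays in a set of that mass. The upper bound holds in dimension $d\ge2$, and the matching lower bound holds for each individual target and anchor in dimension $d\ge3$. This determines the worst mixing time over all non-reversible perturbations within universal constants, and gives a necessary and sufficient condition for a drift-independent bound. Breaking reversibility can slow mixing by an arbitrarily large factor. The results also cover accelerated rates, and show that the logarithm in a comparison of mixing and dissipation times due to Iyer and Zhou is necessary.
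\end{abstract}

\section{Introduction}

We study samplers for a probability measure
\begin{equation}\label{eq:target}
\pi(dx)=Z^{-1}e^{-U(x)}\,dx
\end{equation}
on $E=\R^d$, or on the closure $E$ of a bounded domain $K$. The potential $U$ may be non-differentiable, and $\pi$ may have heavy tails. \emph{Anchored Langevin dynamics} \cite{GNZZ} and its reflected version \cite{RALD} handle such targets through a smooth anchor $U_0$ and the clock $a=e^{U-U_0}$. Ali, Wang, Wang and Zhu \cite{AWWZ} added a circulation, built from a divergence-free skew-symmetric matrix field $J$ and a stream potential $\psi$:
\begin{equation}\label{eq:nald}
dX_t=\big(-a\nabla U_0+\alpha e^{U}J\nabla\psi\big)(X_t)\,dt+\sqrt{2a(X_t)}\,dW_t ,
\end{equation}
with normal reflection at $\partial K$ in the constrained case. On either state space we call \eqref{eq:nald} NALD, and we call the reversible case $\alpha=0$ ALD. Ordinary Langevin dynamics is the case $U_0=U$.

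The convergence theorem of \cite[Theorems 3.2 and 3.3]{AWWZ}, which follows the approach of Hwang, Hwang-Ma and Sheu \cite{HHS}, assumes that ALD has a spectral gap $\lambda_0>0$. It states that
\begin{equation}\label{eq:source}
\TV(\mathrm{Law}(X_t),\pi)\le g(X_0)\,e^{-\rho_\alpha t},\qquad \rho_\alpha\ge\rho_0=\lambda_0,
\end{equation}
where $g$ is locally bounded, and constant in the constrained case. The function $g$ comes from parabolic regularity and depends on $\alpha$, $J$ and $\psi$. So \eqref{eq:source} compares the two dynamics as $t\to\infty$, but gives no time by which NALD has mixed.

Work on acceleration by incompressible drifts mostly concerns decay in $L^2(\pi)$, or from initial laws comparable to $\pi$; see \cite{CKRZ} and, recently, \cite{FLLX}. To pass to total variation from a point one uses drift-independent smoothing estimates. On the torus with unit diffusivity, Iyer and Zhou \cite[Proposition 2.2]{IZ} obtained in this way
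\begin{equation}\label{eq:IZ}
\tmix\le C_d\,t_{\rm dis}\log(1+1/t_{\rm dis}),
\end{equation}
where $t_{\rm dis}$ is the time that halves the $L^2$ norm of centered functions. They left open whether the logarithm is needed. Christie, Feng, Iyer and Novikov \cite[Proposition 2.4]{CFIN} extended \eqref{eq:IZ} to Gibbs measures, with a further term proportional to the oscillation of $U$. A more precise drift-independent tool is the spectral profile of Goel, Montenegro and Tetali \cite{GMT}, which is known not to be sharp \cite{Kozma}. It belongs to a line of bounds that sum over scales, including those of Lov\'asz and Kannan \cite{LK} and Fountoulakis and Reed \cite{FR}. Sums of isocapacitary quantities play the same role for elliptic equations \cite{CM}.

In the opposite direction, the closest work is that of Iyer, Novikov, Ryzhik and Zlato\v s \cite{INRZ}. They showed that an incompressible drift can increase the largest mean exit time from a planar domain, although that time is bounded uniformly in the drift \cite{BKNR}. On graphs, Ding and Peres \cite{DP} showed that mixing times are sensitive to bounded changes of conductances. We know of no earlier drift-independent mixing bound that is sharp for each target.

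The paper makes three contributions.
\begin{enumerate}[leftmargin=2em]
\item We bound the prefactor in \eqref{eq:source} by a quantity $N(\lambda)$ computed from ALD alone (Theorem~\ref{thm:upper}). The bound applies to every circulation with $\lambda=\lambda_0$, and to any faster $L^2$ rate $\lambda$ that a particular circulation achieves.
\item We show that circulations of exactly the form \eqref{eq:nald} attain this bound (Theorem~\ref{thm:lower}). Hence, for $d\ge3$,
\[
\sup_{\alpha,J,\psi}\tmix\asymp\frac{1+N(\lambda_0)}{\lambda_0}
\]
with universal constants, and $g$ in \eqref{eq:source} can be chosen independently of the circulation if and only if $N(\lambda_0)<\infty$ (Corollary~\ref{cor:worst}).
\item We evaluate $N$ in examples. The logarithm in \eqref{eq:IZ} is necessary. A circulation can slow mixing by any factor, and our bound can beat the spectral profile bound by any factor. For the Student-$t$ models of \cite{AWWZ}, a uniform prefactor exists exactly when the clock is superquadratic.
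\end{enumerate}

Section~\ref{sec:main} states the results. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, Section~\ref{sec:examples} treats the examples, and Section~\ref{sec:conclusion} concludes.

\section{Main Results}\label{sec:main}

\subsection{Setting}

\begin{assumption}\label{ass}
We have $d\ge2$, and $E$ is $\R^d$ or the closure of a bounded connected smooth domain $K$. The potential $U$ is locally Lipschitz on $E$, $U_0\in C^2(E)$, and ALD is nonexplosive.
\end{assumption}

This assumption is in force throughout, and $\Omega$ is the interior of $E$. A \emph{circulation} is a drift $\alpha e^UJ\nabla\psi$ such that $J\in C^1$ is skew-symmetric and divergence-free, $\psi\in C^2$, $J\nabla\psi$ is tangent to $\partial K$ in the constrained case, and \eqref{eq:nald} is nonexplosive. Its semigroup $P_t$ preserves $\pi$ \cite[Theorem 2.5]{AWWZ}, is strongly continuous on $L^2(\pi)$, and has transition densities.

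We write $\|\cdot\|$ for the norm and the operator norm of $L^2(\pi)$, and $\Pi f=\pi(f)$. We use
\[
\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|,\qquad
\tmix=\inf\Big\{t:\sup_x\TV(P_t(x,\cdot),\pi)\le\tfrac14\Big\}.
\]
Let $\cE(f)=\int a|\nabla f|^2d\pi$ and $\cE_\lambda(f)=\cE(f)+\lambda\|f\|^2$. The form domain $\cD$ of ALD is the closure, for the norm $\cE_1^{1/2}$, of the Lipschitz functions with compact support in $E$. It contains the constants because ALD is nonexplosive. The spectral gap is $\lambda_0=\inf\cE(f)/\mathrm{Var}_\pi(f)$.

For $\lambda>0$ and $0<s\le1/2$, define the \emph{staying profile}
\begin{equation}\label{eq:sigma}
\sigma_\lambda(s)=\frac{\lambda}{s}\,\sup\left\{\frac{\pi(g)^2}{\cE_\lambda(g)}:\ g\in\cD\setminus\{0\},\ g\ge0,\ \pi(g>0)\le s\right\}.
\end{equation}
By the Cauchy--Schwarz inequality, $0<\sigma_\lambda\le1$. To explain the name, restrict $g$ to functions supported in an open set $A$. The supremum of $\lambda\pi(g)^2/\cE_\lambda(g)$ is then the probability that stationary ALD stays in $A$ up to an independent exponential time of rate $\lambda$. Put
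\begin{equation}\label{eq:N}
N_n(\lambda)=\sum_{j=1}^n\sigma_\lambda(2^{-j}),\qquad N(\lambda)=N_\infty(\lambda).
\end{equation}
These quantities do not involve the circulation. A probability measure $\mu$ is \emph{$n$-warm} if $\mu\le2^n\pi$. Every probability measure, including a point mass, counts as $\infty$-warm.

\subsection{The convergence bound and its optimality}

We start from an $L^2$ estimate
\begin{equation}\label{eq:L2}
\|P_t-\Pi\|\le Be^{-\lambda t}\quad\text{for all }t\ge0,
\end{equation}
with $B\ge1$ and $\lambda>0$. If $\lambda_0>0$, every circulation satisfies \eqref{eq:L2} with $B=1$ and $\lambda=\lambda_0$; see \eqref{eq:energy0}.

\begin{theorem}[Drift-independent prefactor]\label{thm:upper}
Let a circulation satisfy \eqref{eq:L2}.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item For $\eta\in(0,1)$, $1\le n\le\infty$, every $n$-warm $\mu$ and all $t\ge0$,
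\begin{equation}\label{eq:upper}
\TV(\mu P_t,\pi)\le\exp\big\{C\big(1+N_n(\lambda)\big)-(1-\eta)\lambda t\big\},
\end{equation}
where $C$ depends only on $B$ and $\eta$.
\item If $N(\lambda)<\infty$, there is a constant $\cK_\lambda$, depending only on the function $\sigma_\lambda$, such that
\[
\TV(P_t(x,\cdot),\pi)\le B\cK_\lambda e^{-\lambda t}\quad\text{for all }x\in E,\ t\ge0.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
On a bounded domain $N(\lambda)$ is finite by \eqref{eq:bounded}. So (ii) gives the exponent $\lambda_0$ with one constant for all circulations. On $\R^d$, the Harnack inequality used in \cite{HHS,AWWZ} says that $P_1(x,\cdot)$ is $n$-warm with $n$ locally bounded in $x$. Since $N_n\le n$, (i) recovers $\rho_\alpha\ge\lambda_0$.
\end{remark}

Call a circulation \emph{local} if $\alpha=1$, $J$ is smooth and $\psi\in C_c^\infty(\Omega)$.

\begin{theorem}[Optimality for each target and anchor]\label{thm:lower}
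There is a universal $c>0$ with the following property. Let $d\ge3$ and $\lambda>0$. Suppose that $\lambda\le\lambda_0$, or that $\cD$ embeds compactly in $L^2(\pi)$, as it does on bounded domains. Let $n<\infty$ satisfy $N_n(\lambda)\ge132$, and let $O\subset\Omega$ be open and nonempty. Then there are a local circulation satisfying \eqref{eq:L2} with $B=2$, an $n$-warm $\mu$ and a point $x\in O$ such that
\[
\TV(\mu P_t,\pi)>\tfrac12\quad\text{and}\quad\TV(P_t(x,\cdot),\pi)>\tfrac12
\qquad\text{at }t=cN_n(\lambda)/\lambda .
\]
\end{theorem}

Thus no prefactor below $\frac12\exp\{c(1-\eta)N_n(\lambda)\}$ can serve in \eqref{eq:upper}.

\begin{corollary}[The worst circulation]\label{cor:worst}
Let $d\ge3$ and $\lambda_0>0$. With universal constants $c,C>0$,
\begin{equation}\label{eq:worst}
c\,\frac{1+N(\lambda_0)}{\lambda_0}\le\sup_{\rm circulations}\tmix\le C\,\frac{1+N(\lambda_0)}{\lambda_0}.
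\end{equation}
Moreover, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.5em]
\item $N(\lambda_0)<\infty$.
\item For some constant $\cK$, all circulations satisfy $\TV(P_t(x,\cdot),\pi)\le\cK e^{-\lambda_0t}$ for all $x,t$.
\item For some $\rho>0$ and some locally bounded $g$, all circulations satisfy $\TV(P_t(x,\cdot),\pi)\le g(x)e^{-\rho t}$ for all $x,t$.
\end{enumerate}
\end{corollary}

\section{Non-Asymptotic Convergence Analysis}\label{sec:upper}

We use level sets in the manner of De Giorgi and Stampacchia \cite{Stampacchia}. A one-directional iteration charges a trap of small mass to every larger scale, as the spectral profile does. To avoid this loss we control each level by both of its neighbors.

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $f$ be bounded, let $\rho,h\ge0$, and set $g(t)=(e^{\rho t}P_tf-h)_+$. Then $g(t)\in\cD$ for almost every $t$, and for $0\le s\le t$,
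\begin{equation}\label{eq:energy}
\|g(t)\|^2-\|g(s)\|^2\le2\int_s^t\big[-\cE(g)+\rho\|g\|^2+\rho h\,\pi(g)\big]\,dr .
\end{equation}
\end{lemma}

\begin{proof}
The function $v=e^{\rho t}P_tf$ solves
\[
e^{-U}(\partial_tv-\rho v)=\nabla\cdot(e^{-U_0}\nabla v)+\alpha J\nabla\psi\cdot\nabla v .
\]
On $K$, test the Neumann problem with $g$. The drift contributes $\frac\alpha2\int J\nabla\psi\cdot\nabla(g^2)\,dx$, which vanishes because $J\nabla\psi$ is divergence-free and tangential. This gives \eqref{eq:energy} with equality.

On $\R^d$, do the same for the Dirichlet problem in the ball of radius $R$, with data $v(s)$ at time $s$. By nonexplosion its solution converges to $v$ boundedly and pointwise as $R\to\infty$. The corresponding truncations are bounded in $L^2(s,t;\cD)$, and weak lower semicontinuity gives the claim.
\end{proof}

Take $\rho=h=0$ and add the inequalities for $f$ and $-f$. By density, for all $f\in L^2(\pi)$,
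\begin{equation}\label{eq:energy0}
\|P_tf\|^2+2\int_s^t\cE(P_rf)\,dr\le\|P_sf\|^2 .
\end{equation}
In particular $\|P_t-\Pi\|\le e^{-\lambda_0t}$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: parameters.} For (i), define $T$ by $Be^{-\eta\lambda T}=1/4$, put $b=e^{\lambda T}=(4B)^{1/\eta}$, and set
\[
\rho=(1-\eta)\lambda,\qquad\Gamma=2^{16}b^4,\qquad\bar s=1,\qquad j_0=\lceil2\log_2(4b)\rceil .
\]
For (ii), set $\rho=\lambda$, $\Gamma=2^{16}$ and $\bar s=2^{-17}$, and choose $j_0\ge1$ so that $\sigma_\lambda(2^{-j})\le\bar s$ for all $j\ge j_0$.

Fix a finite $n$. Let $m_j=2^{-j_0-6j}$ for $j\ge0$, and let $k\ge0$ be the least index with $m_k\le2^{-n}$. Put $s_j=\sigma_\lambda(m_j)$ for $j<k$ and $s_j=\bar s$ for $j\ge k$. By \eqref{eq:sigma},
\begin{equation}\label{eq:profile}
\cE_\lambda(g)\ge\frac{\lambda\,\pi(g)^2}{m_js_j}\qquad\text{if }0\le g\in\cD\text{ and }\pi(g>0)\le m_j .
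\end{equation}
Define levels $h_j$ by
\[
\eps_j=\Gamma\sum_{i\ge j}2^{j-i}s_i,\qquad h_0=Bm_0^{-1/2},\qquad\delta_j=\eps_jh_j,\qquad h_{j+1}=h_j+\delta_j .
\]
Then $\eps_j\ge\Gamma s_j$, $\eps_{j+1}\le2\eps_j$ and $h_j\to\infty$. Exchanging the order of summation gives
\begin{equation}\label{eq:levels}
\log(h_{k+1}/h_0)\le\sum_{j\le k}\eps_j\le\Gamma\big(2N_n(\lambda)+4\bar s\big).
\end{equation}

Fix a Borel set $A$. Let $v(t)=e^{\rho t}P_t(\one_A-\pi(A))$ and $g_j(t)=(v(t)-h_j)_+$. We claim that
\begin{equation}\label{eq:claim}
\|g_j(t)\|<y_j:=\delta_j\sqrt{m_{j+1}}\qquad\text{for all }j\ge0,\ t\ge0 .
\end{equation}
All $g_j$ vanish at time $0$, and they are continuous in $L^2(\pi)$. Since $v(t)\le e^{\rho t}$, only finitely many are nonzero on any bounded time interval. So if \eqref{eq:claim} fails, it does so at a first time $t_*>0$, with $\|g_j(t_*)\|=y_j$ for some $j$. Chebyshev's inequality gives
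\begin{equation}\label{eq:support}
\pi(g_i(t)>0)\le m_i\qquad\text{for all }i\ge0,\ t\le t_* .
\end{equation}
For $i\ge1$ this uses $\|g_{i-1}(t)\|\le y_{i-1}$, and for $i=0$ it uses $\|v(t)\|\le B$.

\emph{Step 2: the case $\eps_j\le1$.} Here $\delta_{j+1}\le4\delta_j$, so $y_{j+1}\le y_j/2$. On a short interval $[t_1,t_*]$ with $t_1<t_*$ we have $\|g_j\|\ge3y_j/4$. Since $g_j\wedge\delta_j=g_j-g_{j+1}$, on that interval
\[
\pi(g_j)\ge\frac{\|g_j\wedge\delta_j\|^2}{\delta_j}\ge\frac{y_j^2}{16\delta_j}=2^{-10}m_j\eps_jh_j .
\]
This has two consequences. First, $\|g_j\|^2\le y_j^2\le16h_j\pi(g_j)$. Second, by \eqref{eq:profile} and \eqref{eq:support},
\[
\cE_\lambda(g_j)\ge2^{-10}\Gamma\lambda h_j\pi(g_j)\ge64\lambda h_j\pi(g_j)
\]
at almost every time. The integrand in \eqref{eq:energy} is therefore at most $(-64+32+1)\lambda h_j\pi(g_j)\le0$. Hence $\|g_j(t_*)\|\le\|g_j(t_1)\|<y_j$, a contradiction.

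\emph{Step 3: the case $\eps_j>1$.} This occurs only in (i), since in (ii) $\eps_j\le2\Gamma\bar s=1$. Let $t_0=(t_*-T)_+$ and $r=t_*-t_0$. For $0\le s\le r$ put
\[
z(s)=\big(e^{\rho s}P_s(v(t_0)\wedge h_j)-h_j\big)_+ .
\]
Then $z(0)=0$ and $z(s)\le g_j(t_0+s)$. Since $v(t_0)=v(t_0)\wedge h_j+g_j(t_0)$,
\begin{equation}\label{eq:split}
g_j(t_*)\le z(r)+e^{\rho r}P_rg_j(t_0).
\end{equation}
If $t_0=0$ the last term vanishes. Otherwise $r=T$, and \eqref{eq:L2} and \eqref{eq:support} bound its norm by
\[
e^{\rho T}\big(Be^{-\lambda T}+\sqrt{m_j}\big)y_j\le\big(\tfrac14+b\sqrt{m_0}\big)y_j\le\tfrac12y_j .
\]
Next apply Lemma~\ref{lem:energy} to $z$. By \eqref{eq:profile} and \eqref{eq:support}, the integrand is at most
\[
2\lambda\|z\|^2-\frac{\lambda\pi(z)^2}{m_js_j}+\lambda h_j\pi(z)\le2\lambda\|z\|^2+\frac\lambda4h_j^2m_js_j .
\]
Gr\"onwall's inequality and $s_j\le\eps_j/\Gamma\le\eps_j^2/\Gamma$ give
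\[
\|z(r)\|^2\le\frac{b^4}{8}h_j^2m_js_j\le\frac{8b^4}{\Gamma}y_j^2<\frac14y_j^2 .
\]
So \eqref{eq:split} yields $\|g_j(t_*)\|<y_j$, again a contradiction. This proves \eqref{eq:claim}, and hence \eqref{eq:support} at all times.

\emph{Step 4: conclusion.} If $\mu\le2^n\pi$, then
\[
\mu(v(t))\le h_k+2^n\pi(g_k(t))\le h_k+2^n\sqrt{m_k}\,y_k\le h_{k+1}.
\]
Taking the supremum over $A$ and using \eqref{eq:levels},
\begin{equation}\label{eq:explicit}
\TV(\mu P_t,\pi)\le B\,2^{j_0/2}\exp\big\{\Gamma(2N_n(\lambda)+4\bar s)-\rho t\big\}.
\end{equation}
This is (i) for finite $n$. With $N(\lambda)$ in place of $N_n(\lambda)$, the bound holds for all $\mu$ with bounded density, and so for all $\mu\ll\pi$. For an arbitrary $\mu$ and $t>0$, apply it to $\mu P_\eps$ at time $t-\eps$ and let $\eps\downarrow0$. This gives (i) for $n=\infty$, and gives (ii) with $\cK_\lambda=2^{j_0/2}\exp\{2^{17}N(\lambda)+2\}$.
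\end{proof}

\section{Optimality of the Bound}\label{sec:lower}

The sets that nearly attain $\sigma_\lambda$ at different scales may be unrelated, and ALD need not visit more than one of them. We force the process to pass through them in order. We first show that circulations can imitate extra diffusivity, including short circuits between distant sets. We then use short circuits to build a slow reversible process.

\subsection{Limits of non-reversible dynamics}

Put $w=Z^{-1}e^{-U_0}$, so that $\cE(f)=\int w|\nabla f|^2dx$. Let $A$ be a matrix field such that $A-wI$ is bounded, has compact support in $\Omega$, and has nonnegative symmetric part. The form
\[
\cE^A(f,\phi)=\int A\nabla f\cdot\nabla\phi\,dx
\]
is bounded on $\cD$ and satisfies $\cE^A(f,f)\ge\cE(f)$. By the Lax--Milgram theorem, its resolvent at $1$ maps the dual space $\cD^*$ to $\cD$ with norm at most $1$. We call this \emph{uniform coercivity}. Since $\nabla\cdot(\psi J\nabla f)=-J\nabla\psi\cdot\nabla f$, a local circulation corresponds to $A=wI-Z^{-1}\psi J$. For such drifts tangency is automatic, and nonexplosion follows from Girsanov's theorem.

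We also use closed symmetric forms whose domains need not be dense. Their resolvents and semigroups are extended by zero on the orthogonal complement of the domain.

Call a form \emph{attainable} if its semigroup $(Q_t)_{t>0}$ lies in the closure of the semigroups of local circulations. The topology is that of convergence of $Q_tf$ in $L^2(\pi)$ for each $t>0$ and $f$. Each such $Q_t$ preserves positivity and constants.

Strong convergence of resolvents implies convergence of semigroups in this topology. For the forms $\cE^A$ this is the Trotter--Kato theorem \cite[Theorem IX.2.16]{Kato}. For symmetric forms it holds because $Q_t$ is a continuous function of the self-adjoint resolvent. In both cases, attainability passes to strong resolvent limits.

The next lemma is a form of Taylor's shear dispersion \cite{Taylor}, proved with the classical correctors for laminates \cite{Tartar}.

\begin{lemma}[Extra diffusivity]\label{lem:taylor}
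For every measurable $\kappa:E\to[1,\infty]$, the form
\[
\cE^\kappa(f)=\int\kappa w|\nabla f|^2dx,\qquad\text{with domain }\{f\in\cD:\cE^\kappa(f)<\infty\},
\]
is attainable. Here $\infty\cdot0=0$.
\end{lemma}

\begin{proof}
Suppose that $A_n-A\to0$ boundedly and in measure, with supports in one compact set. Then $(A_n-A)\nabla u\to0$ in $L^2$ for each $u\in\cD$, and uniform coercivity gives strong resolvent convergence. We refer to this as bounded approximation.

\emph{Step 1: $wI+H$ is attainable for every skew-symmetric $H\in C^1_c(\Omega)$.} For $d=2$, take $J$ constant and mollify. Let $d\ge3$. Given a constant skew-symmetric $J^0$, the tensor
\[
T_{ikl}(x)=\frac{J^0_{ik}x_l+J^0_{kl}x_i+J^0_{li}x_k}{d-2}
\]
is totally antisymmetric, and $\sum_l\partial_lT_{ikl}=J^0_{ik}$. For a smooth cutoff $\chi$, the field $J_{ik}=\sum_l\partial_l(\chi T_{ikl})$ is therefore skew-symmetric and divergence-free. It equals $J^0$ in the interior of $\{\chi=1\}$.

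Cover the support of $H$ by the cubes of a fine grid. In each cube use this construction, with $\chi$ supported inside the cube and $J^0$ the value of $-ZH$ at its center. Choose $0\le\psi\le1$ supported where $J=J^0$, and equal to $1$ on all but a small fraction of the cube. Sum $J$ and $\psi$ over the cubes. As the mesh and the fraction tend to zero, $-Z^{-1}\psi J\to H$ boundedly and in measure.

\emph{Step 2: lamination.} Fix $\beta\in C_c^\infty(\Omega)$. Let $A$ be diagonal, with each diagonal entry equal to $w$ or to $(1+\beta^2)w$. Suppose that $A+H$ is attainable for all skew-symmetric $H\in C^1_c(\Omega)$. We show that the same holds for $A'=A+\beta^2w\,e_1\otimes e_1$.

Put $\gamma=\beta\sqrt{wA_{22}}$. The fields
\[
A_n=A+H+\sqrt2\,\gamma\cos(nx_2)\,(e_1\otimes e_2-e_2\otimes e_1)
\]
are attainable by hypothesis. For $u$ smooth with compact support in $E$, set
\[
z=\frac{\gamma\,\partial_1u}{A_{22}},\qquad u_n=u+\frac{\sqrt2}{n}\,z\sin(nx_2).
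\]
A direct computation gives
\[
A_n\nabla u_n=(A'+H)\nabla u+\sqrt2\cos(nx_2)\big(zHe_2+\gamma\,\partial_2u\,e_1\big)+\cos(2nx_2)\,\gamma z\,e_1+O(1/n),
\]
where the last three terms vanish outside the support of $\beta$. The two vector fields multiplying the cosines are $C^1$ and orthogonal to $e_2$. So the divergences of these two terms tend to zero weakly in $L^2$, and by Rellich's theorem strongly in $\cD^*$.

Thus $\cE^{A_n}(u_n,\cdot)\to\cE^{A'+H}(u,\cdot)$ in $\cD^*$, while $u_n\to u$ in $L^2(\pi)$. Such $u$ are dense in $\cD$, so uniform coercivity gives strong resolvent convergence to $A'+H$.

\emph{Step 3.} Starting from Step 1, apply Step 2 to each coordinate in turn. This proves the lemma for $\kappa=1+\beta^2$. Bounded approximation extends it to bounded $\kappa$ equal to $1$ outside a compact subset of $\Omega$. A general $\kappa$ is an increasing limit of these. Finally, increasing closed nonnegative symmetric forms converge to their supremum in the strong resolvent sense, whether or not the supremum is densely defined \cite{Simon}.
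\end{proof}

In dimension at least three, thin conducting wires can join distant sets without affecting the space between them. This device is known from homogenization; see Camar-Eddine and Seppecher \cite{CS}.

\begin{lemma}[Short circuits]\label{lem:wires}
Let $d\ge3$, let $\kappa\ge1$ be bounded, and let $D_0,\dots,D_k$ be disjoint nonempty open subsets of $\Omega$. Put
\begin{equation}\label{eq:V}
V=\{\phi\in\cD:\ \phi\text{ equals a constant }\phi_i\text{ a.e.\ on }D_i,\ 0\le i\le k\}.
\end{equation}
There are closed subspaces $V_p\subset\cD$ such that the forms $\cE^\kappa|_{V_p}$ are attainable and converge to $\cE^\kappa|_V$ in the strong resolvent sense as $p\to\infty$.

Given a nonempty open $O\subset\Omega$, one can also arrange that each function in $V_p$ is constant on $B_1\cup O_p$. Here $B_1\subset D_k$ is a fixed ball and $O_p\subset O$ is open and nonempty.
\end{lemma}

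\begin{proof}
A \emph{link} consists of two small closed balls in the same $D_i$ and a polygonal arc in $\Omega$ joining their centers. Choose a sequence of pairwise disjoint links such that, for each $i$, any two components of $D_i$ are joined by a link. This can be done inductively, because finitely many disjoint closed balls and segments do not disconnect $\Omega$ when $d\ge3$. Let the first link belong to $D_k$ and pass through $O$, and let $B_1$ be one of its balls. Write $D_{i(l)}$ for the set to which link $l$ belongs.

Polygonal arcs have zero capacity for $d\ge3$. So for $l\le p$ there are smooth $0\le\chi_{l,p}\le1$, equal to $1$ near the $l$th arc, with the following properties. Their supports are disjoint and avoid the other links among the first $p$. The union $F_p$ of the supports satisfies $\pi(F_p)\to0$, and $\sum_l\cE(\chi_{l,p})\to0$.

Let $W_{l,p}$ be the connected open set formed by the two open balls of link $l$ and a tube around its arc on which $\chi_{l,p}=1$. Let $V_p$ consist of the $\phi\in\cD$ with $\nabla\phi=0$ a.e.\ on
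\[
\Big(\bigcup_iD_i\setminus F_p\Big)\cup\bigcup_{l\le p}W_{l,p}.
\]
Lemma~\ref{lem:taylor}, with $\kappa$ replaced by $\infty$ on this set, shows that $\cE^\kappa|_{V_p}$ is attainable. The last assertion holds with $O_p=O\cap W_{1,p}$.

If $\phi\in V$ is bounded, then $\phi+\sum_{l\le p}\chi_{l,p}(\phi_{i(l)}-\phi)$ lies in $V_p$ and converges to $\phi$ in $\cD$. Bounded functions are dense in $V$ by truncation. Conversely, let $\phi$ be a weak limit in $\cD$ of elements of $V_p$ along a subsequence. Then $\nabla\phi=0$ a.e.\ on each $D_i$, and $\phi$ takes the same value on the two balls of each link. Hence $\phi\in V$.

These two facts imply that the orthogonal projections onto $V_p$, for the inner product $\cE^\kappa+\langle\cdot,\cdot\rangle$, converge strongly to the projection onto $V$. The resolvent of a restricted form is this projection composed with the resolvent of $\cE^\kappa$, so the lemma follows.
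\end{proof}

\subsection{A slow reversible dynamics}

\begin{lemma}\label{lem:slow}
For $5\le j\le n$, let $s_j>0$ and let $g_j\ge0$ be Lipschitz with compact support in $E$. Suppose that
\begin{equation}\label{eq:gj}
\pi(g_j>0)\le2^{1-j},\qquad\pi(g_j)=2^{-j/2}s_j,\qquad\cE_\lambda(g_j)\le2\lambda s_j,
\end{equation}
and that $S=\sum_js_j\ge128$. Then there are a bounded $\kappa\ge1$ and disjoint nonempty open sets $D_0,\dots,D_k\subset\Omega$, each the preimage of an interval under $f=\max_jg_j$, such that the semigroup $Q_t$ of $\cE^\kappa|_V$ has the following properties whenever this form is attainable.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.5em]
\item $\pi(D_k)\ge2^{-n}$ and $\pi(D_0^c)\le1/8$.
\item $Q_t\one_{D_0^c}\ge3/4$ on $D_k$ for $0<t\le10^{-7}S/\lambda$.
\item If $\cD$ embeds compactly in $L^2(\pi)$, then $\|Q_t-\Pi\|\le e^{-4\lambda t}$.
\end{enumerate}
\end{lemma}

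\begin{proof}
\emph{Step 1: combining the scales.} We have $\pi(f>0)\le1/8$ and $\cE_\lambda(f)\le\sum_j\cE_\lambda(g_j)\le2\lambda S$. Put $m(h)=\pi(f>h)$ and $h_*=\inf\{h\ge0:m(h)\le2^{-n}\}$. By \eqref{eq:gj},
\[
S\le\int_0^\infty\sum_{j=5}^n2^{j/2}\min\{m(h),2^{1-j}\}\,dh .
\]
Summing geometric series bounds the integrand by $10\sqrt{m(h)}$, and also by $4\cdot2^{n/2}m(h)$. Moreover $\int_{h_*}^\infty m\,dh=\pi((f-h_*)_+)\le2^{-n/2}\sqrt{2S}$. Since $4\sqrt{2S}\le S/2$, we obtain
\begin{equation}\label{eq:lorentz}
\int_0^{h_*}\sqrt{m(h)}\,dh\ge S/20 .
\end{equation}

\emph{Step 2: plateaus and layers.} Fix $0<\eps\le2^{-n}$. If the embedding is compact, take $\eps$ so small that
\begin{equation}\label{eq:FK}
\cE(\xi)\ge8\lambda\|\xi\|^2\qquad\text{for }\xi\in\cD\text{ with }\pi(\xi\ne0)\le\eps .
\end{equation}
This is possible because the squares of the elements of a compact subset of $L^2(\pi)$ are uniformly integrable.

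Choose a partition $0=h_0<\dots<h_k=h_*$, and write $\Delta_i=h_i-h_{i-1}$ and $m_i=\pi(f\ge h_i)\ge2^{-n}$. Take it fine enough, and include the large atoms of the law of $f$ in $[0,h_*]$ among its points, so that
\begin{equation}\label{eq:partition}
\pi(h_{i-1}<f<h_i)\le\eps,\qquad\sum_{i=1}^k\sqrt{m_i}\,\Delta_i\ge S/21 .
\end{equation}
Inside $(h_{i-1},h_i)$ take two disjoint closed intervals of length $\Delta_i/3$ whose endpoints are not atoms. Let $[a_i,b_i]$ be the one with smaller mass under the law of $f$. As subsets of $\Omega$, define the layers $R_i=\{a_i<f<b_i\}$ and the plateaus
\[
D_0=\{f<a_1\},\qquad D_i=\{b_i<f<a_{i+1}\}\ \ (0<i<k),\qquad D_k=\{f>b_k\}.
\]
They are nonempty because $\Omega$ is connected, and they partition $\Omega$ up to a null set. Property (a) holds. The layers carry at most half of the mass of $\{f\ge h_i\}$, so
\begin{equation}\label{eq:masses}
F_i:=\sum_{l\ge i}\pi(D_l)\ge m_i/2 .
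\end{equation}
Also $\pi(f>a_i)\le m_i+\eps\le2m_i$.

Let $\mathcal W_i$ be the space of functions in $\cD$ that vanish a.e.\ outside $R_i$. Since $R_i$ is bounded, the local Poincar\'e inequality makes $\cE$ coercive on $\mathcal W_i$. Let $u_i$ minimize $\cE$ over
\[
\min\big\{(f-a_i)_+/(b_i-a_i),\,1\big\}+\mathcal W_i ,
\]
and put $c_i=\cE(u_i)>0$. Then $0\le u_i\le1$ by truncation, $u_i$ is $\cE$-orthogonal to $\mathcal W_i$, and $\sum_ic_i\Delta_i^2\le9\cE(f)$.

\emph{Step 3: conductances.} Group the indices into blocks $I_q=\{i:2^{-q-1}<m_i\le2^{-q}\}$, and let $\ell_q=\sum_{i\in I_q}\Delta_i$. For $i\in I_q$ put
\[
\tilde c_i=c_i+96\lambda\,2^{-q}\ell_q/\Delta_i .
\]
Let $\kappa=\tilde c_i/c_i$ on $R_i$, and $\kappa=1$ elsewhere. Each block consists of consecutive indices, so $\|f\|^2=\int_0^\infty2h\,m(h)\,dh\ge\sum_q2^{-q-1}\ell_q^2$. Hence
\begin{equation}\label{eq:conduct}
\sum_i\tilde c_i\Delta_i^2\le192\,\cE_\lambda(f)\le384\lambda S,\qquad
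\sum_{i\in I_q}\frac1{\tilde c_i}\le\frac{2^q}{96\lambda}.
\end{equation}

Let $\phi\in V$ and $d_i=\phi_i-\phi_{i-1}$. The function $\phi-\phi_0-\sum_id_iu_i$ vanishes on all plateaus. Multiplying it by Lipschitz functions of $f$ splits it into pieces $\xi_i\in\mathcal W_i$. Thus
\begin{equation}\label{eq:decomp}
\phi=\phi_0+\sum_id_iu_i+\sum_i\xi_i,\qquad
\cE^\kappa(\phi)=\sum_i\tilde c_id_i^2+\sum_i\cE^\kappa(\xi_i).
\end{equation}

\emph{Step 4: proof of (b).} Set $u=\sum_i(F_i/\tilde c_i)u_i$ and $M=\sum_iF_i/\tilde c_i$. Then $u\in V$, $u\le M\one_{D_0^c}$, and $u=M$ on $D_k$. For $\phi\in V$,
\[
\cE^\kappa(u,\phi)=\sum_iF_id_i=\sum_{l\ge1}\pi(D_l)(\phi_l-\phi_0)=\langle r,\phi\rangle,
\qquad r=\sum_{l\ge1}\one_{D_l}-\frac{F_1}{\pi(D_0)}\one_{D_0}.
\]
Since $r\le1$, and $Q_s$ preserves positivity and constants, $Q_tu=u-\int_0^tQ_sr\,ds\ge u-t$. Therefore $Q_t\one_{D_0^c}\ge1-t/M$ on $D_k$. By Cauchy--Schwarz and \eqref{eq:partition}--\eqref{eq:conduct},
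\[
M\ge\frac12\sum_i\frac{m_i}{\tilde c_i}\ge\frac{(S/21)^2}{768\lambda S}\ge4\cdot10^{-7}\,\frac S\lambda ,
\]
which proves (b).

\emph{Step 5: proof of (c).} In \eqref{eq:decomp} put $y_q=\sum_{i\in I_q}|d_i|$. The functions $u_i$ with $i\in I_q$ vanish outside a common set of mass at most $2^{1-q}$. Using $\sum_{l\in\mathbb Z}2^{-|l|/2}\le6$, and then Cauchy--Schwarz with \eqref{eq:conduct},
\[
\Big\|\sum_id_iu_i\Big\|^2\le\sum_{q,q'}2^{1-\max(q,q')}y_qy_{q'}\le12\sum_q2^{-q}y_q^2\le\frac1{8\lambda}\sum_i\tilde c_id_i^2 .
\]
The layers are disjoint, so \eqref{eq:FK} gives $\|\sum_i\xi_i\|^2\le\sum_i\cE^\kappa(\xi_i)/(8\lambda)$. Hence $\mathrm{Var}_\pi(\phi)\le\|\phi-\phi_0\|^2\le\cE^\kappa(\phi)/(4\lambda)$ on $V$, which is (c).
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $5\le j\le n$ put $s_j=\sigma_\lambda(2^{-j})$, and take $g$ whose quotient in \eqref{eq:sigma} exceeds half of the supremum. Approximate $g$ in $\cD$ by a compactly supported Lipschitz function $\tilde g$. If $\eps$ is small and $\tilde g$ is then close enough to $g$, the function $(\tilde g-\eps)_+$ still exceeds half of the supremum, and is positive on a set of mass at most $2^{1-j}$. A multiple of it satisfies \eqref{eq:gj}. Since $S\ge N_n(\lambda)-4\ge\max\{128,N_n(\lambda)/2\}$, Lemma~\ref{lem:slow} applies, and its form is attainable by Lemma~\ref{lem:wires}. Put
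\[
t=10^{-8}N_n(\lambda)/\lambda,\qquad A=D_0^c,\qquad\mu=\pi(\cdot\mid D_k).
\]
Then $\mu$ is $n$-warm, $\pi(A)\le1/8$, and $Q_t\one_A\ge3/4$ on $D_k$.

If $\lambda\le\lambda_0$, then \eqref{eq:L2} is automatic. Otherwise the embedding is compact, and we secure \eqref{eq:L2} by an open condition. Let $t_0=(\log2)/(2\lambda)$, and consider the compact set
\[
\mathcal C=\{\phi\in\cD:\ \pi(\phi)=0,\ \|\phi\|\le1,\ \cE(\phi)\le1/t_0\}\subset L^2(\pi).
\]
Among contractions $T$, the condition
\begin{equation}\label{eq:open}
\sup_{\phi\in\mathcal C}\|T\phi\|<1/2
\end{equation}
is strongly open, and $T=Q_{t_0}$ satisfies it by (c). Suppose that $T=P_{t_0}$ satisfies it. By \eqref{eq:energy0}, each centered $f$ of norm $1$ has $P_sf\in\mathcal C$ for some $s\le t_0$. Thus $\|P_{2t_0}f\|\le\|P_{t_0}P_sf\|\le1/2$, and iteration gives \eqref{eq:L2} with $B=2$.

Let $Q^{(p)}$ be the semigroup of $\cE^\kappa|_{V_p}$ from Lemma~\ref{lem:wires}. Fix $p$ so large that the $\pi$-averages of $Q_t^{(p)}\one_A$ over $D_k$ and over $B_1$ exceed $5/8$, and, if $\lambda>\lambda_0$, that $Q^{(p)}_{t_0}$ satisfies \eqref{eq:open}. Since $Q_t^{(p)}\one_A\in V_p$, its average over $O_p$ also exceeds $5/8$.

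All these conditions are open and $Q^{(p)}$ comes from an attainable form. So some local circulation satisfies them. For it, $\mu P_t(A)>5/8$, and $P_t(x,A)>5/8$ for some $x\in O_p$. As $\pi(A)\le1/8$, the theorem follows.
\end{proof}

\begin{remark}\label{rem:plane}
The condition $d\ge3$ was needed only for Lemma~\ref{lem:wires}. If the plateaus are connected, then $\cE^\kappa|_V$ is attainable directly by Lemma~\ref{lem:taylor}, with $\kappa=\infty$ on them. This is the case when the $g_j$ are concentric cones supported in $\Omega$. For such $g_j$ the conclusion about $\mu$, at time $10^{-7}S/\lambda$, holds also for $d=2$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
The upper bound in \eqref{eq:worst} is Theorem~\ref{thm:upper}(i) with $B=1$, $\lambda=\lambda_0$ and $\eta=1/2$. For ALD, symmetry and interpolation give
\[
e^{-\lambda_0t}=\|P_t-\Pi\|\le\|P_t-\Pi\|_{L^\infty\to L^\infty}\le2\sup_x\TV(P_t(x,\cdot),\pi).
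\]
So the mixing time of ALD is at least $(\log2)/\lambda_0$. This proves the lower bound when $N(\lambda_0)\le132$. Otherwise apply Theorem~\ref{thm:lower} and let $n\to\infty$.

Theorem~\ref{thm:upper}(ii) shows that (a) implies (b), and (b) implies (c). Assume (c), and take a ball $O$ on which $g$ is bounded. Theorem~\ref{thm:lower} gives $\frac12\le(\sup_Og)\exp\{-c\rho N_n(\lambda_0)/\lambda_0\}$ whenever $N_n(\lambda_0)\ge132$. So $N_n(\lambda_0)$ is bounded in $n$.
\end{proof}

\section{Explicit Constructions and Examples}\label{sec:examples}

Let $\Lambda(s)=\inf\{\cE(g)/\|g\|^2:\pi(g\neq0)\le s\}$ be the spectral profile. Cauchy--Schwarz gives $\sigma_\lambda\le\lambda/(\lambda+\Lambda)$, and hence
\begin{equation}\label{eq:spectral}
\frac{N(\lambda)}{\lambda}\le\sum_{j\ge1}\frac1{\Lambda(2^{-j})}.
\end{equation}
The right side is the dyadic form of the mixing bound of \cite{GMT}.

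\subsection{Accelerated dynamics on a bounded domain}

\begin{proposition}\label{prop:log}
Let $E$ be bounded and $d\ge2$. For all large $\lambda$, the supremum of $\tmix$ over circulations with $\|P_t-\Pi\|\le2e^{-\lambda t}$ for all $t$ is of order $\lambda^{-1}\log\lambda$. The constants depend only on $K$, $U$ and $U_0$.
\end{proposition}

\begin{proof}
The relative Faber--Krahn inequality on $K$ gives $\Lambda(s)\ge cs^{-2/d}$ for $s\le1/2$. In the other direction, test \eqref{eq:sigma} with the cones $(r-|x-x_0|)_+$, where $x_0\in\Omega$ is fixed and $r$ is a small multiple of $s^{1/d}$. Together these give
\begin{equation}\label{eq:bounded}
\sigma_\lambda(s)\asymp\min\{1,\lambda s^{2/d}\}.
\end{equation}
So $N(\lambda)\asymp\log\lambda$ for $\lambda\ge2$, and Theorem~\ref{thm:upper} gives the upper bound. Multiples of the same cones satisfy \eqref{eq:gj} with $s_j\asymp\min\{1,\lambda2^{-2j/d}\}$. For large $n$ we have $S\ge c\log\lamb\!da$, and Remark~\ref{rem:plane} gives the lower bound.
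\end{proof}

The proof applies unchanged on the flat torus with $U=U_0=0$. It gives smooth steady incompressible flows with $t_{\rm dis}\le(\log4)/\lambda$ and $\tmix\ge c\lambda^{-1}\log\lambda$. Since $x\log(1+1/x)$ is increasing, \eqref{eq:IZ} is sharp in every dimension $d\ge2$.

\subsection{A non-smooth target on which circulations slow mixing}

Let $d\ge3$, let $K$ be the centered ball of radius $10$, and take the constant anchor $U_0=0$. For a finite nonempty set $I$ of positive integers, define
\[
e^{-U}=1+\sum_{l\in I}r_l^{-2}\varphi_l,\qquad
\varphi_l(x)=\Big(1-\frac{|x-x_l|}{r_l}\Big)_+,\qquad x_l=2^{-l}e_1,\quad r_l=8^{-l}.
\]

\begin{proposition}\label{prop:spikes}
With constants depending only on $d$, the mixing time of ALD is at most $C$, whereas
\[
\sup_{\rm circulations}\tmix\asymp|I|,\qquad\sum_{j\ge1}\frac1{\Lambda(2^{-j})}\ge c\max I .
\]
\end{proposition}

For $I=\{1,\dots,L\}$, some circulation therefore slows mixing by a factor of order $L$. For $I=\{L\}$, every circulation mixes in bounded time, while the spectral profile bound is at least of order $L$.

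\begin{proof}
We have $Z\asymp1$. The balls $B(x_l,2^{-l-2})$ are disjoint, and
\[
\int|x-y|^{2-d}r_l^{-2}\varphi_l(y)\,dy\le C\min\big\{1,(r_l/|x-x_l|)^{d-2}\big\}.
\]
Hence $\sup_x\int_K|x-y|^{2-d}e^{-U(y)}dy\le C$.

ALD is reflected Brownian motion, time-changed by the additive functional with density $e^{-U}$. The Green function of reflected Brownian motion killed on the closed ball $B_0$ of radius $1$ about $-4e_1$ is at most $C|x-y|^{2-d}$. So ALD hits $B_0$ in bounded mean time, and by a time $T=T(d)$ with probability at least $1/2$. On the concentric ball of radius $2$ we have $a=1$, and its Dirichlet heat kernel is bounded below on $B_0\times B_0$ for times in $[1,T+1]$. This is a Doeblin condition for ALD at time $T+1$, uniform in $I$. Thus its mixing time is at most $C$, and $\lambda_0\ge c$. A linear test function gives $\lambda_0\le C$.

Put $\omega_l=r_l^{d-2}$. Each of $\pi(\varphi_l>0)$, $\pi(\varphi_l)$, $\|\varphi_l\|^2$ and $\cE(\varphi_l)$ is of order $\omega_l$. So $\sigma_{\lambda_0}\ge c$ at a dyadic scale comparable to each $\omega_l$, and $N(\lambda_0)\ge c|I|$. Also $\Lambda(s)\le C$ whenever $s\ge\pi(\varphi_l>0)$ for some $l\in I$, which proves the last assertion.

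Finally, let $g\ge0$ with $\pi(g>0)\le s$. Apply H\"older's inequality to each summand of $e^{-U}$, using $r_l^{-2}\varphi_l\le r_l^{-2}$:
\[
\pi(g)\le C\|g\|_{L^{2d/(d-2)}(K)}\Big(s^{\frac{d+2}{2d}}+\sum_{l\in I}\omega_l^{-1/d}\min\{s,\omega_l\}^{\frac{d+2}{2d}}\Big).
\]
By the Sobolev inequality,
\[
\sigma_{\lambda_0}(s)\le\sigma_{\lambda_0}(s)^{1/2}\le Cs^{1/d}+C\sum_{l\in I}\min\big\{(s/\omega_l)^{1/d},(\omega_l/s)^{1/2}\big\}.
\]
Summing over dyadic $s$ gives $N(\lambda_0)\le C|I|$. Corollary~\ref{cor:worst} completes the proof.
\end{proof}

\subsection{Student-\texorpdfstring{$t$}{t} targets}

Following \cite[Section 6]{AWWZ}, let $E=\R^d$, $\vartheta>2$ and $1\le\zeta<\vartheta/2$, and take
\[
\pi(dx)\propto(1+|x|^2/\vartheta)^{-(d+\vartheta)/2}dx,\qquad a(x)=(1+|x|^2/\vartheta)^{\zeta}.
\]
By \cite[Proposition 6.1]{AWWZ}, ALD is nonexplosive and $\lambda_0>0$. The Lyapunov and ground-state inequalities in the proof of that proposition give
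\begin{equation}\label{eq:hardy}
\int|x|^{2\zeta-2}g^2\,d\pi\le C\cE_1(g),\qquad g\in\cD .
\end{equation}

\begin{proposition}
Let $d\ge3$. If $\zeta>1$, one constant $\cK$ gives $\TV(P_t(x,\cdot),\pi)\le\cK e^{-\lambda_0t}$ for all starting points and all circulations. If $\zeta=1$, then $N_n(\lambda_0)\asymp n$, and no exponential bound with a locally bounded prefactor holds for all circulations.
\end{proposition}

\begin{proof}
Let $\zeta>1$. Choose $2<p\le2d/(d-2)$ with $\vartheta(1-2/p)\le2\zeta-2$. On $A_R=\{R<|x|<2R\}$ with $R\ge1$, the rescaled Sobolev inequality reads
\[
\Big(\int_{A_R}|g|^pd\pi\Big)^{2/p}\le CR^{\vartheta(1-2/p)}\int_{A_R}\big(R^2|\nabla g|^2+g^2\big)\,d\pi .
\]
Sum over dyadic $R$, add the inequality on the unit ball, and use \eqref{eq:hardy}. This gives $\|g\|_{L^p(\pi)}^2\le C\cE_1(g)$. By H\"older's inequality $\sigma_{\lambda_0}(s)\le Cs^{1-2/p}$, so $N(\lambda_0)<\infty$.

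Let $\zeta=1$, and let $g$ be a fixed bump function on $A_1$, dilated to $A_R$. Then $\pi(g>0)$, $\pi(g)$ and $\cE_{\lambda_0}(g)$ are all of order $R^{-\vartheta}$. So $\sigma_{\lambda_0}(s)\ge c$ for small $s$. In both cases Corollary~\ref{cor:worst} applies.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The spectral gap of ALD gives the exponent that every circulation is guaranteed to achieve. The sum $N(\lambda_0)$ measures, in units of $1/\lambda_0$, how long one may have to wait before that decay begins. The sum $N(\lambda)$ does the same for an accelerated rate $\lambda$.

The results have three limitations. The general lower bound needs $d\ge3$, and in the plane we prove it only for connected plateaus. The slow circulations are large and oscillatory, so a particular choice such as $\psi=e^{-U_0}$ with constant $J$ may do much better than the worst case. Finally, the constants are dimension-free but far from optimized, and all statements concern continuous time.

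\end{document}
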